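# WEIGHTED QUANTILE REGRESSION WITH MANY GAUSSIAN COVARIATES: COMMON INTERPOLATION AND LOSS OF EFFICIENCY

Claude

*Autonomous unpublished manuscript*

### Abstract

With a fixed number of covariates, a weighted average of separately fitted regression quantiles can match composite quantile regression and approach the Fisher bound. We study such averages in the linear model with Gaussian covariates, independent and identically distributed continuous errors, and $p/n\to\kappa\in(0,1)$. The quantile levels range over all of $(0,1)$ if the errors have an exponential moment, and over a compact subinterval otherwise. We first prove a functional central limit theorem for the quantile regression process. Its limit has local Hurst index $2/3$, in place of the classical $1/2$. We then prove that all the fitted hyperplanes pass exactly through one common set of observations, which makes up a positive fraction of the sample. Every weighted average interpolates these observations too. As a result, a single correction, which uses the error law and the covariate covariance, improves every average at once, whatever its weights. For normal errors, no residual-based weights attain the efficiency of least squares. For $1/3<\kappa<1/2$, the efficiency of the best average relative to a two-level composite estimator can be arbitrarily small.

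*Key words:* Weighted quantile regression, Quantile regression process, Proportional asymptotics, Asymptotic relative efficiency, Leave-one-out analysis.

## 1 Introduction

Quantile regression (QR; Koenker and Bassett, 1978) is robust, but a single level uses only part of the information in the sample. There are two standard ways to pool levels. Composite quantile regression (CQR; Zou and Yuan, 2008) adds the losses and solves one large problem. Weighted quantile regression (WQR) solves each problem separately and averages the solutions. Xiong and Tian (2019) advocate WQR for its lower cost. With weights built from the sparsity function, they report an efficiency above 70% relative to both least squares (LS) and CQR.

The question behind that proposal is whether anything is lost by fitting first and combining afterwards. For a fixed number $p$ of covariates and regular errors, nothing is. Optimally weighted averages and optimally weighted composite estimators have the same variance (Koenker, 1984; Bloznelis et al., 2019), and averages over many levels reach the Fisher bound (Portnoy and Koenker, 1989; Zhao and Xiao, 2014). These results rest on the Brownian bridge limit of the QR process (Gutenbrunner and Jurečková, 1992), which has been extended to $p$ growing slowly with $n$ (Belloni et al., 2019).

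Less is known when $p$ is proportional to $n$. The error of one M-estimator is described by El Karoui et al. (2013), Donoho and Montanari (2016) and Thrampoulidis et al. (2018), and the optimal loss by Bean et al. (2013). Bai et al. (2021) and Gibbs et al. (2025) study the coverage of QR at a given level. The closest work concerns finitely many fits. Zhou et al. (2020) derive risk formulas for averaged and composite penalized estimators, and Koriyama et al. (2024) characterize the correlation between two regularized M-estimators. To our knowledge, there is no limit theorem for the whole QR process in this regime, and no result that covers all possible weights.

In this article we obtain both, for Gaussian covariates and independent and identically distributed (iid) continuous errors. The central finding is geometric. A regression quantile typically interpolates $p+1$ observations, and this set changes as the level moves. We prove that a positive fraction of the sample never leaves it. This holds for every $\kappa\in(0,1)$, on any compact range of levels, and on all of $(0,1)$ for errors with an exponential moment. No reweighting can remove the noise fitted at these observations, and the efficiency results follow from this.

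Approximations in Euclidean norm are not enough for this purpose, because large weights of both signs can amplify small errors. The main technical step is a leave-one-out formula that holds at all levels simultaneously, although the loss is neither smooth nor strongly convex. We prove it by deleting blocks of observations of decreasing sizes.

Section 2 states the limit theorem, the interpolation theorem and their consequences for efficiency. Section 3 discusses their scope. All proofs are in the Appendix.

## 2 Weighted Quantile Regression in Proportional Dimension and Its Properties

Consider the model

$$Y_i=x_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where any intercept is absorbed in the errors. Write $e_\pm=\max(\pm e,0)$ and $\rho_\tau(e)=\tau e_++(1-\tau)e_-$. The QR estimate is

$$(\hat\mu_\tau,\hat\beta_\tau)=\operatorname*{argmin}_{\mu,b}\sum_{i=1}^n\rho_\tau(Y_i-\mu-x_i^Tb).\tag{2}$$

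When there are several minimizers we take their centroid. The levels range over a set $T$ with closure $\bar T$. We use the following conditions.

**C1.** The $x_i$ are iid $N(0,\Sigma)$ in $\mathbb R^p$, with $\Sigma$ nonsingular, and are independent of the errors.

**C2.** $p/n\to\kappa\in(0,1)$.

**C3.** The errors are iid with a fixed continuous distribution function $F$, and one of the following holds:

- (a) $T=[\tau_0,1-\tau_0]$ for some $\tau_0\in(0,1/2)$;
- (b) $T=(0,1)$ and $Ee^{t|\varepsilon|}<\infty$ for some $t>0$.

Case (a) requires no moments. Case (b) includes every log-concave density. The set of all WQR estimates is

$$\mathcal A_n=\Big\{\sum_{k=1}^Kw_k\hat\beta_{\tau_k}:\ K\ge1,\ \tau_k\in T,\ w_k\in\mathbb R,\ \sum_kw_k=1\Big\}.\tag{3}$$

Errors are measured by $\|v\|_\Sigma^2=v^T\Sigma v$.

To describe the limit, put $J_\tau=[-1/\tau,\,1/(1-\tau)]$, which is a half-line when $\tau$ is 0 or 1. Let $Z\sim N(0,1)$ be independent of $\varepsilon\sim F$. For $r,\lambda>0$ and $\mu\in\mathbb R$, let $W=\varepsilon-\mu+rZ$ and let $\psi$ be the projection of $\mathbb R$ onto $\lambda J_\tau$. Consider the system

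$$E\psi(W)=0,\qquad P(W\in\lambda J_\tau)=\kappa,\qquad E\psi(W)^2=\kappa r^2.\tag{4}$$

Denote its solution by $(r_\tau,\mu_\tau,\lambda_\tau)$ and the corresponding projection by $\psi_\tau$. For two levels, let $(U_\tau,U_\sigma)$ be centered Gaussian and independent of $\varepsilon$, with variances $r_\tau^2,r_\sigma^2$ and covariance $R$. Put $W_\tau=\varepsilon-\mu_\tau+U_\tau$ and consider

$$\kappa R=E[\psi_\tau(W_\tau)\psi_\sigma(W_\sigma)].\tag{5}$$

**Lemma 1** *Assume C3. For $\tau,\sigma\in\bar T$ and $\kappa\in(0,1)$, system (4) has a unique solution, and (5) has a unique solution $R(\tau,\sigma)$. These solutions are continuous in the levels and in $\kappa$.*

System (4) is a form of the known one-level equations (Bai et al., 2021), and (5) is of the type found by Koriyama et al. (2024). The length of $\lambda_\tau J_\tau$, divided by its probability $\kappa$, takes the place of the sparsity function.

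**Theorem 1** *Assume C1–C3.*

*(a) In probability, uniformly in $\tau,\sigma\in T$,*
$$\hat\mu_\tau\to\mu_\tau,\qquad(\hat\beta_\tau-\beta)^T\Sigma(\hat\beta_\sigma-\beta)\to R(\tau,\sigma).$$

*(b) There is a centered Gaussian process $U$ on $\bar T$ with covariance $R$ and continuous paths. For any nonrandom $a_n\ne0$,*
$$\left(\frac{\sqrt p\;a_n^T(\hat\beta_\tau-\beta)}{(a_n^T\Sigma^{-1}a_n)^{1/2}}\right)_{\tau\in T}\xrightarrow{D}U\quad\text{in }\ell^\infty(T).$$

*(c) For each interior point $\tau$ of $T$ there is $c_\tau\in(0,\infty)$ such that*
$$E(U_\sigma-U_\tau)^2\sim c_\tau|\sigma-\tau|^{4/3}\quad\text{as }\sigma\to\tau.$$

Thus a WQR estimate with fixed levels and weights has asymptotically normal contrasts, and its squared error tends to $\sum_{j,k}w_jw_kR(\tau_j,\tau_k)$. For fixed $p$ the exponent in (c) is 1. For every $\kappa>0$, the increments instead scale like those of fractional Brownian motion with index $2/3$.

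### 2.1 Observations interpolated at every level

Define
$$I_n=\{i:\ Y_i=\hat\mu_\tau+x_i^T\hat\beta_\tau\text{ for every }\tau\in T\}.$$
Take the process $U$ independent of $\varepsilon$, keep the notation $W_\tau=\varepsilon-\mu_\tau+U_\tau$, and let
$$\mathcal E=\{W_\tau\in\lambda_\tau J_\tau\text{ for every }\tau\in\bar T\}.$$

**Theorem 2** *Assume C1–C3. Then $|I_n|/n\to P(\mathcal E)$ in probability, and $P(\mathcal E)>0$.*

Under C3(b), the fits include one hyperplane that has all the data on or above it and one that has all the data on or below it. These two, and every fit in between, meet in a number of data points proportional to $n$. For every $b\in\mathcal A_n$, the residuals $Y_i-x_i^Tb$ with $i\in I_n$ are exactly equal to one another.

### 2.2 Asymptotic relative efficiency

**(1) Comparison with the information bound and with LS**

The best limiting error available with nonrandom weights of any sign is
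$$\bar r^2=\inf\Big\{\sum_{j,k}w_jw_kR(\tau_j,\tau_k):\ K\ge1,\ \tau_k\in T,\ \sum_kw_k=1\Big\}.$$
Let $\mathcal I(r)$ be the Fisher information for location of $\varepsilon+rZ$, and put
$$r_*=\inf\{r>0:\ r^2\mathcal I(r)\ge\kappa\}.$$
This is the benchmark of Bean et al. (2013), who identify it as the error of the optimal convex loss for log-concave errors. For $N(0,\sigma_\varepsilon^2)$ errors, $r_*^2=\sigma_\varepsilon^2\kappa/(1-\kappa)$, which is the limiting squared error of LS.

**Theorem 3** *Assume C1–C3. There is $\delta=\delta(F,\kappa,T)>0$ such that the following hold.*

*(a) $\bar r>r_*$.*

*(b) There is a vector $\hat D$, computed from the data, $F$, $\kappa$ and $\Sigma$, such that with probability tending to one*
$$\|b-\hat D-\beta\|_\Sigma^2\le\|b-\beta\|_\Sigma^2-\delta\qquad\text{simultaneously for all }b\in\mathcal A_n.$$

*(c) Suppose the errors are $N(0,\sigma_\varepsilon^2)$. Let the number of levels, the levels and the weights of $\hat\beta_{WQR}\in\mathcal A_n$ be any measurable functions of the covariates and the residuals from LS with an intercept. Then with probability tending to one*
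$$\|\hat\beta_{WQR}-\beta\|_\Sigma^2\ge\frac{\sigma_\varepsilon^2\kappa}{1-\kappa}+\delta.$$

Part (b) applies even to weights chosen with knowledge of $\beta$. Part (c) allows $T=(0,1)$, so the loss is not caused by trimming extreme levels. It covers weights based on a sparsity function estimated from LS or QR residuals.

**(2) Comparison with CQR**

The loss can be arbitrarily large. Let $\hat\beta_{CQR}$ be the slope of any minimizer, over $(c_1,c_2,b)$, of
$$\sum_i\{\rho_\tau(Y_i-c_1-x_i^Tb)+\rho_{1-\tau}(Y_i-c_2-x_i^Tb)\}.\tag{6}$$
Let $F_\eta$ be the uniform distribution on $[-1-\eta,-1+\eta]\cup[1-\eta,1+\eta]$.

**Theorem 4** *Assume C1 and C2 with $1/3<\kappa<1/2$, and let $T=(0,1)$. There are a level $\tau$ and constants $C,\eta_0>0$, depending only on $\kappa$, with the following property. For each fixed $\eta\in(0,\eta_0)$ and iid errors with law $F_\eta$, with probability tending to one,*
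$$\frac{\|\hat\beta_{CQR}-\beta\|_\Sigma^2}{\inf_{b\in\mathcal A_n}\|b-\beta\|_\Sigma^2}\le C\eta^2.$$

For fixed $p$, the average of the two separate fits is asymptotically equivalent to this CQR estimate. Here the joint fit at two levels is better, by an arbitrarily large factor, than every combination of the separate fits at all levels.

## 3 Discussion

Under C1–C3, fitting quantiles separately has a statistical cost that no choice of weights removes. This does not conflict with the fixed-$p$ efficiency theory, but it shows that the theory cannot be carried over to $p$ proportional to $n$.

Several limitations remain. The proofs use Gaussian covariates and identically distributed errors. We do not quantify $P(\mathcal E)$ or $\delta$, and both may be very small when $\kappa$ is small. The correction $\hat D$ depends on $F$ and $\Sigma$, so it demonstrates inefficiency but is not a ready procedure. Theorem 4 concerns two levels placed in the tails, not the equally spaced levels of Zou and Yuan (2008). The results are asymptotic, and we report no numerical study.

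## Appendix

### A.1 Conventions and tools

By equivariance we take $\beta=0$ and $\Sigma=I$. Write $\theta=(\mu,u)$, $z_i=(1,x_i)$ and $\hat\theta_\tau=(\hat\mu_\tau,\hat u_\tau)$, and let $X$ have rows $x_i^T$. Put
$$\ell_\tau(e)=\frac{\rho_\tau(e)}{\tau(1-\tau)}=\max_{s\in J_\tau}se,\qquad L_\tau(\theta)=\sum_{i=1}^n\{\ell_\tau(\varepsilon_i-z_i^T\theta)-\ell^0_\tau(\varepsilon_i)\}.$$
The centering is $\ell^0_\tau=\ell_\tau$ under C3(a) and $\ell^0_\tau=0$ under C3(b).

Let $T_p=T$ under C3(a). Under C3(b), let $T_p=[\tau_p,1-\tau_p]$ with $\tau_p=(\log p)^{-2}$. For $\tau\in T_p$ and large $p$,
$$[-1,1]\subset J_\tau\subset[-\log^2p,\ \log^2p].$$
An extra independent observation is denoted by $(x_0,\varepsilon_0)$, with $z_0=(1,x_0)$. Positive constants $c,C$ may change from line to line and do not depend on $\tau$ or $p$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(p^{-A})$ for every $A$, uniformly in $\tau\in T_p$ and the other nonrandom parameters. Polynomially many such events can be intersected. For example, $\|X\|\le2\sqrt n$ w.o.p.

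In Lemmas 2–4 and their proofs, all bounds are meant w.o.p. There $\tilde O(a)$ denotes a term bounded by $a\log^Cp$, and $o(1)$ denotes a term that is w.o.p. smaller in absolute value than any fixed positive number. These lemmas are proved for every sequence with $p/n\to\kappa$. They can therefore be applied after deleting $o(n)$ observations.

Besides standard facts about Gaussian measures (Bogachev, 1998), we use Gordon's comparison in the form given by Thrampoulidis et al. (2015, Theorem 3). Let a matrix $\mathbf G$ and vectors $g,h$ have independent standard normal entries. For compact sets $\mathcal U,\mathcal V$ and a continuous function $Q$, put
$$\Phi=\min_{u\in\mathcal U}\max_{s\in\mathcal V}\{s^T\mathbf Gu+Q(u,s)\},\qquad\Phi'=\min_{u\in\mathcal U}\max_{s\in\mathcal V}\{\|u\|g^Ts+\|s\|h^Tu+Q(u,s)\}.$$
Then $P(\Phi<t)\le2P(\Phi'\le t)$. If the sets are convex and $Q$ is convex-concave, then also $P(\Phi>t)\le2P(\Phi'\ge t)$. Combining this comparison with nets to get uniformity follows Miolane and Montanari (2021).

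### A.2 Proof of Lemma 1

*Uniqueness.* Let $M_{\tau,\lambda}(t)=\max_{s\in J_\tau}(st-\lambda s^2/2)$ and
$$H_\tau(r,\mu,\gamma)=E\{M_{\tau,r\gamma}(\varepsilon-\mu+rZ)-\ell^0_\tau(\varepsilon)\}-\frac{\kappa r}{2\gamma}.$$
With $\lambda=r\gamma$, the maximizing $s$ is $S=\psi(W)/\lambda$. Gaussian integration by parts gives
$$\partial_\mu H=-ES,\qquad\partial_\gamma H=\frac{r(\kappa-\gamma^2ES^2)}{2\gamma^2},\qquad\partial_rH=\frac{P(W\in\lambda J_\tau)}{\gamma}-\frac{\gamma ES^2}2-\frac\kappa{2\gamma}.$$
Hence (4) says that $\nabla H_\tau=0$.

The Hessian of $H_\tau$ in $(r,\mu)$ is
$$\lambda^{-1}E[1\{W\in\lambda J_\tau\}vv^T],\qquad v=((\varepsilon-\mu)/r,\ 1)^T.\tag{7}$$
It is positive definite, since $\varepsilon$ is nondegenerate and $P(|W|<\lambda\mid\varepsilon)>0$. Also $\gamma^2ES^2=E\psi(W)^2/r^2$ has a positive derivative in $\gamma$. So every critical point is a strict global minimum in $(r,\mu)$ and a strict global maximum in $\gamma$. There is at most one such saddle point.

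*A priori bounds.* Let $\kappa$ range over a compact subset of $(0,1)$, and take any solution. Since $\psi(W)=W$ with probability $\kappa$, Chebyshev's inequality gives
$$P(|W|\le2r)\ge3\kappa/4.$$
By uniform continuity of $F$ this forces $r\ge c$. By tightness of $\varepsilon/r+Z$ it then forces $|\mu|\le Cr$. The inequality $P(|W|<\lambda)\le\kappa$ gives $\lambda\le Cr$.

Since $E\psi(W)=0$ and one end of $J_\tau$ has absolute value at most 2, we have $E|\psi(W)|\le4\lambda$. Thus $P(|W|\le8\lambda/\kappa)\ge\kappa/2$. The density of $W$ is at most $1/r$, so $\lambda\ge cr$.

Finally, suppose that $r\to\infty$ along a sequence of solutions. Along a subsequence, $\psi(W)/r$ converges in $L^2$ to a clipped linear function $\chi(Z)$, by dominated convergence under either part of C3. The limit satisfies $\operatorname{Var}\chi(Z)=\kappa=E\chi'(Z)^2$. This is impossible, because the Gaussian Poincaré inequality is strict for nonlinear functions. Hence $r,\lambda\in[c,C]$ and $|\mu|\le C$.

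*Existence.* Let $0<\tau<1$, let $F_r$ be the distribution function of $\varepsilon+rZ$, and write $[a,b]=\mu+\lambda J_\tau$. The first two equations in (4) read
$$\frac1{b-a}\int_a^bF_r(t)\,dt=\tau,\qquad F_r(b)-F_r(a)=\kappa.$$
As an interval of probability $\kappa$ slides from left to right, the average of $F_r$ over it increases strictly from 0 to 1. So these two equations have a unique solution, which is continuous in $r$.

For small $r$, the Chebyshev argument above shows that $E\psi(W)^2/r^2>\kappa$. As $r\to\infty$, $(a/r,b/r)$ tends to the solution for $Z$ alone, and the strict Poincaré inequality gives $E\psi(W)^2/r^2<\kappa$. Some intermediate $r$ therefore solves (4).

Under C3(b), solutions at $\tau=0$ and $\tau=1$ arise as limits, by the a priori bounds. Compactness and uniqueness give continuity.

*Equation (5).* Put $\Gamma(R)=E[\psi_\tau(W_\tau)\psi_\sigma(W_\sigma)]-\kappa R$. For $|R|<r_\tau r_\sigma$, Gaussian integration by parts gives
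$$\Gamma'(R)=P(W_\tau\in\lambda_\tau J_\tau,\ W_\sigma\in\lambda_\sigma J_\sigma)-\kappa<0.\tag{8}$$
By Cauchy–Schwarz, $\Gamma(-r_\tau r_\sigma)\ge0\ge\Gamma(r_\tau r_\sigma)$. So the root exists, is unique, and depends continuously on the parameters. ∎

We record two consequences. Let $\gamma_\tau=\lambda_\tau/r_\tau$, and let $d_\tau$ be the saddle value. By (7) and convexity, for $0\le r\le r_\tau+1$, $|\mu-\mu_\tau|\le1$ and $\gamma>0$,
$$H_\tau(r,\mu,\gamma_\tau)\ge d_\tau+c\{(r-r_\tau)^2+(\mu-\mu_\tau)^2\},\qquad H_\tau(r_\tau,\mu_\tau,\gamma)\le d_\tau.\tag{9}$$
Also $|\partial_\tau M_{\tau,\lambda}(t)|\le|t|^3/\lambda^2$. Under C3(b), the saddle property therefore gives
$$d_\tau-d_\sigma\le(H_\tau-H_\sigma)(r_\sigma,\mu_\sigma,\gamma_\tau)\le C|\tau-\sigma|.\tag{10}$$

### A.3 Stability of the fit

Put $\Delta=p^{-1/40}$ and $V(y)=\inf_\theta\{L_\tau(\theta)-y\,x_0^Tu\}$ for $y\ge0$.

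**Lemma 2** *Let $\tau,\sigma\in T_p$.*

*(i) $\|\hat u_\tau\|=r_\tau+o(1)$ and $\hat\mu_\tau=\mu_\tau+o(1)$.*

*(ii) $L_\tau(\theta)\ge\min L_\tau+cp^{9/10}$ whenever $\|\theta-\hat\theta_\tau\|=\Delta$. Hence, for all $\|\xi\|\le p^{9/10}$, the function $L_\tau(\theta)-\xi^T\theta$ has minimizers, and they lie within $\Delta$ of $\hat\theta_\tau$.*

*(iii) $\|\hat u_\tau-\hat u_\sigma\|\le C(|\tau-\sigma|^{1/4}+p^{-1/10})$.*

*(iv) For $y^2=O(p^{3/4})$, $\;V(0)-V(y)=(\lambda_\tau/2+o(1))y^2+\tilde O(\sqrt p)$.*

*Proof.* In this proof the scalar quantities are evaluated at $p/n$ in place of $\kappa$. By Lemma 1 this changes $r_\tau,\mu_\tau,\lambda_\tau$ by $o(1)$.

Apply Gordon's comparison conditionally on the errors, with $\mathcal V=J_\tau^n\times\{y\}$. Fix $(r,\mu)$ in the range of (9), and put $\omega_i=\varepsilon_i-\mu+rg_i$. On the sphere $\|u\|=r$, the auxiliary value is
$$\max_{s\in J_\tau^n}\Big\{s^T\omega-r\|h\|\sqrt{\|s\|^2+y^2}\Big\}+ryg_0-\sum_i\ell_\tau^0(\varepsilon_i).\tag{11}$$

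*Lower bound.* Use the inequality
$$\|h\|\sqrt{\|s\|^2+y^2}\le\gamma_\tau(\|s\|^2+y^2)/2+\|h\|^2/(2\gamma_\tau).$$
The variables $M_{\tau,r\gamma_\tau}(\omega_i)-\ell^0_\tau(\varepsilon_i)$ have subexponential norm $\tilde O(1)$. By Bernstein's inequality, (11) is at least $nH_\tau(r,\mu,\gamma_\tau)-r\gamma_\tau y^2/2-\tilde O(\sqrt p)$. All terms have polynomial Lipschitz constants, so a net in $(r,\mu)$ gives
$$L_\tau(\theta)-yx_0^Tu\ge nH_\tau(\|u\|,\mu,\gamma_\tau)-\|u\|\gamma_\tau y^2/2-\tilde O(\sqrt p)\tag{12}$$
throughout the convex set $\mathcal B=\{\|u\|\le r_\tau+1,\ |\mu-\mu_\tau|\le1\}$.

*Upper bound.* Take $\mu=\mu_\tau$ and the ball $\|u\|\le r_\tau$. The auxiliary value is at most (11) with $r=r_\tau$. Let $s(\lambda)$ be the projection of $\omega/\lambda$ onto $J_\tau^n$. By (4), concentration, and the strict monotonicity of $E\psi(W)^2$ in $\lambda$, there is $\lambda'=\lambda_\tau+o(1)$ such that
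$$\lambda'^2(\|s(\lambda')\|^2+y^2)=r_\tau^2\|h\|^2.$$
Then $s(\lambda')$ satisfies the first-order conditions of the concave problem in (11). The maximum equals
$$\sum_iM_{\tau,\lambda'}(\omega_i)-\lambda'y^2/2-r_\tau^2\|h\|^2/(2\lambda').$$
Concentration holds uniformly over $\lambda'$ near $\lambda_\tau$. The second inequality in (9) now yields
$$\min_{\theta\in\mathcal B}\{L_\tau(\theta)-yx_0^Tu\}\le nd_\tau-(\lambda_\tau/2+o(1))y^2+\tilde O(\sqrt p).\tag{13}$$

*Near-minimizers.* Take $y=0$ and $p^{-2/5}\le\eta\le c$. By (9), (12) and (13), the convex set $\{L_\tau\le nd_\tau+2n\eta\}$ meets $\mathcal B$ and avoids its boundary. It therefore lies in $\mathcal B$, and its points satisfy
$$\big|\|u\|-r_\tau\big|+|\mu-\mu_\tau|\le C\sqrt\eta.$$
Apply this to two points and their midpoint, and use the identity
$$\|u-u'\|^2=2\|u\|^2+2\|u'\|^2-4\|(u+u')/2\|^2.$$
We obtain
$$\operatorname{diam}\{L_\tau\le\min L_\tau+n\eta\}\le C\eta^{1/4},\qquad\min L_\tau=nd_\tau+\tilde O(\sqrt p).\tag{14}$$
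This proves (i). Taking $\eta=c\Delta^4$ proves the first claim in (ii), and the second follows by convexity.

Since $\|yx_0\|=O(p^{7/8})$, the minimizer defining $V(y)$ lies within $\Delta$ of $\hat\theta_\tau$. Thus (12) and (13) give (iv).

For (iii), by (14) it suffices to show that $\hat\theta_\sigma$ minimizes $L_\tau$ up to $Cn|\tau-\sigma|+\tilde O(\sqrt p)$. Under C3(a) this follows from
$$|L_\tau(\theta)-L_\sigma(\theta)|\le C|\tau-\sigma|\sum_i|z_i^T\theta|.$$
Under C3(b), for $\sigma<\tau\le1/2$ we have $0\le\ell_\tau\le\{1+2(\tau-\sigma)\}\ell_\sigma$, and the claim follows from (10) and (14). Symmetry and the triangle inequality give (iii) for the other pairs. ∎

### A.4 The effect of one observation

Lemma 2(iv) describes a perturbation as large as $p^{3/4}$ observations. We need the same description for a single observation, whose effect is far smaller than the error term $\tilde O(\sqrt p)$. Define
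$$\Psi_\tau(\xi)=\max_{\|\theta-\hat\theta_\tau\|\le\Delta}\{\xi^T(\theta-\hat\theta_\tau)-L_\tau(\theta)+L_\tau(\hat\theta_\tau)\}.$$
This function is convex, nonnegative and $\Delta$-Lipschitz, and $\Psi_\tau(0)=0$. By Lemma 2(ii), the constraint can be dropped when $\|\xi\|\le p^{9/10}$.

**Lemma 3** *Let $\tau\in T_p$. Uniformly in $|s|\le2\log^2p$,*
$$\Psi_\tau(sz_0)=\lambda_\tau s^2/2+o(1)(1+s^2).$$

*Proof.* We omit $\tau$. Let $m(y)=E_{x_0}\Psi(0,yx_0)$, where the sample is held fixed. This function is even and convex, and $m(0)=0$. By Gaussian concentration, for $y^2=O(p^{3/4})$,
$$m(y)=\Psi(0,yx_0)+\tilde O(y\Delta)=V(0)-V(y)-yx_0^T\hat u+\tilde O(y\Delta).\tag{15}$$
Let $\mathsf P(\alpha)$ be the statement that, for every sequence with $p/n\to\kappa$ and every fixed $v>0$,
$$m(vp^{\alpha/2})=(\lambda v^2/2+o(1))\,p^\alpha.$$
Lemma 2(iv) and (15) give $\mathsf P(3/4)$.

Assume $\mathsf P(\alpha)$ for some $\alpha\in[1/100,3/4]$, and put $k=\lceil p^\alpha\rceil$. We will show that
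$$m(y)=(\lambda/2+o(1))y^2+\tilde O(k\Delta)\qquad\text{for }y^2\le k/\log p.\tag{16}$$

*Step 1: deleting a block.* Delete the first $k$ observations, and mark the quantities of the remaining sample by a superscript minus. Put $\omega_j=\varepsilon_j-z_j^T\hat\theta^-$ for $j\le k$. For $s\in J^k$, let
$$\xi(s)=\sum_{j\le k}s_jz_j+(0,yx_0).$$
Uniformly in $s$, we have $\|\xi(s)\|=\tilde O(\sqrt{pk})\le p^{9/10}$. Write the $k$ deleted losses as maxima over $s_j$ and exchange the minimum with the maximum. This gives
$$V(y)=V^--yx_0^T\hat u^-+\max_{s\in J^k}\{s^T\omega-\Psi^-(\xi(s))\},$$
where $V^-$ does not depend on $y$. The optimality conditions for $\hat\theta$ and Lemma 2(ii) also give $\|\hat u-\hat u^-\|\le\Delta$.

Dropping the first coordinate of $\xi(s)$ changes $\Psi^-$ by $\tilde O(k\Delta)$. For fixed $s$, the other coordinates form a $N(0,(\|s\|^2+y^2)I)$ vector independent of $\Psi^-$. The value of $\Psi^-$ at this vector is sub-Gaussian about its mean, with parameter $\tilde O(\Delta\sqrt k)$. A union bound over a net of $J^k$ with mesh $p^{-2}$, which has at most $e^{Ck\log p}$ points, gives
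$$\sup_{s\in J^k}\Big|\Psi^-(\xi(s))-m^-\big(\sqrt{\|s\|^2+y^2}\big)\Big|=\tilde O(k\Delta).$$
By independence, $x_0^T(\hat u-\hat u^-)=\tilde O(\Delta)$. Substituting in (15),
$$m(y)=G(0)-G(y^2)+\tilde O(k\Delta),\qquad G(t)=\max_{s\in J^k}\Big\{s^T\omega-m^-\big(\sqrt{\|s\|^2+t}\big)\Big\}.\tag{17}$$

*Step 2: for $0\le t\le k/\log p$, every maximizer in $G(t)$ satisfies $ck\le\|s\|^2\le Ck$.* Given the remaining sample, the $\omega_j$ are iid with a bounded density, because $\|\hat u^-\|\ge c$. Hence at least $k/2$ of them satisfy $|\omega_j|\ge c_0$, for some constant $c_0>0$.

Suppose that $\|s\|\le a^2\sqrt k$ for a small constant $a$. At least $k/4$ of those indices then have $|s_j|\le a/2$. Replace these $s_j$ by $a\operatorname{sign}(\omega_j)$. The linear term gains at least $c_0ak/8$. By $\mathsf P(\alpha)$, the other term costs at most $m^-(2a\sqrt k)\le3\lambda a^2k$. For small $a$ the objective increases, so $s$ is not a maximizer.

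The upper bound is automatic under C3(a). Under C3(b), $\|\omega\|\le C\sqrt k$. Since $m^-(y)/y$ is nondecreasing, $\mathsf P(\alpha)$ shows that the objective is at most $\|s\|\sqrt k\,(C-\lambda A/3)$ when $\|s\|\ge A\sqrt k$. For a large constant $A$, this is below its value at $s=0$, which is at least $-\lambda k$.

*Step 3: differentiating.* Pointwise convergence of convex functions to a differentiable function implies locally uniform convergence of their one-sided derivatives. Thus $\mathsf P(\alpha)$ implies that $t\mapsto m^-(\sqrt t)$ has slope $\lambda/2+o(1)$ throughout $[ck,2Ck]$.

Inserting a maximizer for $G(0)$ into $G(t)$ gives $G(0)-G(t)\le(\lambda/2+o(1))t$. Inserting a maximizer for $G(t)$ into $G(0)$ gives the reverse inequality. With (17), this proves (16).

Since $\Delta=p^{-1/40}$, (16) implies $\mathsf P(\alpha-1/100)$. After finitely many steps we reach $\mathsf P(1/100)$, and then (16) has remainder $o(1)$. Finally, $\Psi(sz_0)=m(|s|)+\tilde O(\Delta)$ by Gaussian concentration. A net in $s$ makes the conclusion uniform. ∎

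Fix a grid of $T_p$ with mesh at most $p^{-3}$ and $O(p^3)$ points. Let $\tau'$ denote the grid point nearest to $\tau$. The next lemma is a version, uniform in the level, of the leave-one-out relation of El Karoui et al. (2013).

**Lemma 4** *The following hold simultaneously for all $\tau\in T_p$.*

*(i) $\|\hat\theta_\tau-\hat\theta_{\tau'}\|\le\Delta$ and $z_0^T(\hat\theta_\tau-\hat\theta_{\tau'})=o(1)$.*

*(ii) Let $\theta^+$ be any QR solution after $(x_0,\varepsilon_0)$ is added to the sample, and let $e=\varepsilon_0-z_0^T\theta^+$. Let $s\in\partial\ell_\tau(e)$ be any multiplier with $sz_0\in\partial L_\tau(\theta^+)$. Put $W_0(\tau)=\varepsilon_0-z_0^T\hat\theta_\tau$. Then $\|\theta^+-\hat\theta_\tau\|\le2\Delta$ and*
$$e+\lambda_\tau s=W_0(\tau)+o(1)(1+|W_0(\tau)|).\tag{18}$$

*Proof.* Lemmas 2 and 3 hold at all grid points at once. On bounded sets, $|L_\tau-L_{\tau'}|\le\tilde O(p)|\tau-\tau'|\le1/p$. Consider the convex function
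$$\Lambda_\tau(s)=\max_\theta\{sz_0^T\theta-L_\tau(\theta)\}+\min L_\tau,\qquad|s|\le2\log^2p.$$
By the margin in Lemma 2(ii), all maximizers lie within $\Delta$ of $\hat\theta_{\tau'}$. This gives both norm bounds. It also gives, by Lemma 3 and the continuity of $\lambda_\tau$,
$$\Lambda_\tau(s)=sz_0^T\hat\theta_{\tau'}+\lambda_\tau s^2/2+o(1)(1+s^2).$$
Take difference quotients with step a small constant times $1+|s|$. They show that, for $|s|\le\log^2p$, every subgradient of $\Lambda_\tau$ at $s$ equals
$$z_0^T\hat\theta_{\tau'}+\lambda_\tau s+o(1)(1+|s|).$$
Now $z_0^T\hat\theta_\tau\in\partial\Lambda_\tau(0)$, which proves (i). Also $z_0^T\theta^+\in\partial\Lambda_\tau(s)$, so $e+\lambda_\tau s=W_0(\tau)+o(1)(1+|s|)$. Since $es\ge0$, we have $\lambda_\tau|s|\le|e+\lambda_\tau s|$, and (18) follows. ∎

The relation $s\in\partial\ell_\tau(e)$ is equivalent to $\lambda_\tau s=\psi_\tau(e+\lambda_\tau s)$. In particular,
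$$e=0\iff e+\lambda_\tau s\in\lambda_\tau J_\tau.\tag{19}$$
This turns the approximate formula (18) into a statement about exact interpolation.

From now on, $\hat\theta_\tau^{(i)}$ is the fit without observation $i$, and $W_i(\tau)=\varepsilon_i-z_i^T\hat\theta_\tau^{(i)}$. Lemma 4 applies with observation $i$ as the added point, for all $i$ at once.

*Extreme levels under C3(b).* We have $\max_i|W_i(\tau_p)|=O_P(\log p)$. By (18), with probability tending to one no multiplier at level $\tau_p$ equals $-1/\tau_p=-\log^2p$. Thus no solution at that level has a negative residual. For $\tau\le\tau_p$,
$$(1-\tau)L_\tau\ge(1-\tau_p)L_{\tau_p},$$
with equality at fits that have no negative residuals. The solution sets for all $\tau\le\tau_p$ therefore coincide. The same holds for $\tau\ge1-\tau_p$. By continuity of the scalar parameters, it suffices below to work on $T_p$.

### A.5 Proof of Theorem 1

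*(a)* Lemma 2(i) and Lemma 4(i) give uniform convergence of $\hat\mu_\tau$ and $\|\hat u_\tau\|$. By Lemma 2(iii) and Lemma 4(i), it remains to prove that $R_n=\hat u_\tau^T\hat u_\sigma$ converges for each fixed pair $\tau,\sigma\in T$.

Let $(s_i)$ be the multiplier vector of least norm at level $\tau$. Then $\sum_is_iz_i=0$, so the variables $\zeta_i=\lambda_\tau s_i\,x_i^T\hat u_\sigma$ sum to zero. Extend the function $\Gamma$ of Section A.2 to a bounded continuous function on $\mathbb R$, and let $\Omega=\{\|\hat u_\sigma\|\le r_\sigma+1\}$. Exchangeability gives
$$E[1_\Omega\Gamma(R_n)\zeta_1]=0,\qquad E[1_\Omega\zeta_1^2]=O(E\|X\|^2/n)=O(1).\tag{20}$$

Pass to a subsequence along which $R_n$ converges in distribution to some $R_\infty$. By Lemma 4(ii), deleting observation 1 changes $R_n$ by $o_P(1)$. Given the other observations, $-x_1^T\hat u^{(1)}_\tau$ and $-x_1^T\hat u^{(1)}_\sigma$ are jointly Gaussian. By (18),
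$$(R_n,\zeta_1)\xrightarrow{D}\big(R_\infty,\ \psi_\tau(W_\tau)\{\psi_\sigma(W_\sigma)-U_\sigma\}\big),$$
where $(U_\tau,U_\sigma)$ is conditionally Gaussian with covariance $R_\infty$.

Gaussian integration by parts gives $E[\psi_\tau(W_\tau)U_\sigma\mid R_\infty]=\kappa R_\infty$. The second coordinate therefore has conditional mean $\Gamma(R_\infty)$. By (20), $E\,\Gamma(R_\infty)^2=0$, so $R_\infty=R(\tau,\sigma)$ almost surely.

*(b)* Given the sample, $x_0^T\hat u_\tau$ is a Gaussian process. By (a), its finite-dimensional distributions converge to those of a centered Gaussian process with covariance $R$.

Consider the grid with the metric $\|\hat u_\tau-\hat u_\sigma\|$. By Lemma 2(iii), its covering number at radius $\eta\le1$ is at most $C\eta^{-4}$ when $\eta\ge Cp^{-1/10}$. For smaller $\eta$ it is at most $Cp^3\le C\eta^{-30}$. Dudley's entropy bound gives asymptotic equicontinuity on the grid, and Lemma 4(i) extends it to all levels. Hence
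$$(x_0^T\hat u_\tau)_{\tau\in T}\xrightarrow{D}U\quad\text{in }\ell^\infty(T),\tag{21}$$
and $U$ has uniformly continuous paths.

By rotation invariance, for any unit vector $a$ the process $\sqrt p\,a^T\hat u_\tau$ has the same law as $\sqrt p\,x_0^T\hat u_\tau/\|x_0\|$. This proves (b).

*(c)* At interior levels, $\nabla H_\tau$ is continuously differentiable in all arguments, including $\tau$, because of the convolution with $rZ$. At the saddle point, the Hessian has a positive definite block in $(r,\mu)$ and a negative entry in $\gamma$, so it is nonsingular. By the implicit function theorem, $(r_\tau,\mu_\tau,\gamma_\tau)$ is continuously differentiable.

Put $\chi_\tau(\varepsilon,z)=\psi_\tau(\varepsilon-\mu_\tau+r_\tau z)/r_\tau$. Its difference quotients in $\tau$ are locally bounded by a multiple of $1+|z|$. It therefore has a derivative $\dot\chi_\tau$ in $L^2$. This derivative is nonzero, because the two clipped values $-\gamma_\tau/\tau$ and $\gamma_\tau/(1-\tau)$ cannot both have derivative zero.

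Let $Z,Z'$ be standard normal with correlation $\varrho=1-t^2/2$, where $t\ge0$. Write
$$\langle f_1,f_2\rangle_\varrho=Ef_1(\varepsilon,Z)f_2(\varepsilon,Z'),\qquad g_\tau(\varrho)=\langle\chi_\tau,\chi_\tau\rangle_\varrho-\kappa\varrho.$$
Then $g_\tau(1)=0$. As in (8), $-g_\tau'(\varrho)$ is the probability that $\chi_\tau$ is unclipped at $Z$ and clipped at $Z'$.

Let $A_\tau>0$ be the sum of the densities of $(\varepsilon-\mu_\tau)/r_\tau+Z$ at the two ends of $\gamma_\tau J_\tau$. Condition on $Z-Z'$, which is $N(0,t^2)$ and independent of $Z+Z'$. The probability above is then seen to be $(A_\tau+o(1))\,t/\sqrt{2\pi}$ as $t\to0$. Integrating,
$$g_\tau(\varrho)=(A_\tau+o(1))\frac{t^3}{3\sqrt{2\pi}},$$
locally uniformly in $\tau$.

Now take $\varrho=R(\tau,\sigma)/(r_\tau r_\sigma)$, which tends to 1 as $\sigma\to\tau$. Equation (5) says that $\langle\chi_\tau,\chi_\sigma\rangle_\varrho=\kappa\varrho$. Therefore
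$$g_\tau(\varrho)+g_\sigma(\varrho)=\langle\chi_\sigma-\chi_\tau,\chi_\sigma-\chi_\tau\rangle_\varrho=(E\dot\chi_\tau^2+o(1))(\sigma-\tau)^2.$$
Thus $t^3$ is asymptotic to a positive multiple of $(\sigma-\tau)^2$. Since $E(U_\sigma-U_\tau)^2=(r_\sigma-r_\tau)^2+r_\tau r_\sigma t^2$, part (c) follows. ∎

### A.6 Proof of Theorem 2

*Positivity.* Let $\mathcal S\subset C(\bar T)$ be the support of the centered Gaussian process $U$. It is the closed linear space of all $g$ such that $\int g\,d\nu=0$ for every finite signed measure $\nu$ with $\int U\,d\nu=0$ almost surely.

For $g\in C(\bar T)$, write $\psi[g]$ for the continuous function $\tau\mapsto\psi_\tau(g(\tau))$. Write $\mu$ and $W$ for the functions $\tau\mapsto\mu_\tau$ and $\tau\mapsto W_\tau$. For each such $\nu$, equation (5) gives
$$E\Big(\int\psi[W]\,d\nu\Big)^2=\kappa\,E\Big(\int U\,d\nu\Big)^2=0.$$
The continuous map $(e,g)\mapsto\int\psi[e-\mu+g]\,d\nu$ therefore vanishes on $\operatorname{supp}F\times\mathcal S$. In other words, $\psi[e-\mu+g]\in\mathcal S$ on that set.

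Fix $e\in\operatorname{supp}F$. We have shown that the affine space $e-\mu+\mathcal S$ is mapped into itself by the soft-thresholding map
$$g\mapsto g-\psi[g].$$
Let $\lambda_{\min}=\min_\tau\lambda_\tau>0$. Since $[-1,1]\subset J_\tau$,
$$\|g-\psi[g]\|_\infty\le(\|g\|_\infty-\lambda_{\min})_+.$$
Finitely many iterations thus send any $g$ to zero. Hence $0\in e-\mu+\mathcal S$, and this set is the support of $W$ given $\varepsilon=e$. Consequently
$$P(\|W\|_\infty<t\mid\varepsilon=e)>0\qquad\text{for all }t>0\text{ and }e\in\operatorname{supp}F.\tag{22}$$
Taking $t=\lambda_{\min}$ gives $P(\mathcal E)>0$.

*Convergence.* The functional
$$N(g)=\sup_\tau\lambda_\tau^{-1}\max\{(1-\tau)g(\tau),\,-\tau g(\tau)\}$$
is convex and Lipschitz, and $\mathcal E=\{N(W)\le1\}$. Gaussian measures are log-concave, so $t\mapsto\log P(N(W)\le t\mid\varepsilon=e)$ is concave. By (22) it is finite on $(0,\infty)$, and hence continuous there. Thus $P(N(W)=1)=0$.

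By (21) and the uniform convergence of the intercepts, $(\varepsilon_1,W_1)\xrightarrow{D}(\varepsilon,W)$ in the uniform norm. By (18) and (19), observation 1 belongs to $I_n$ exactly when $N(W_1)+o_P(1)\le1$. Therefore
$$(1\{1\in I_n\},\varepsilon_1,W_1)\xrightarrow{D}(1_{\mathcal E},\varepsilon,W).$$

The triples for observations 1 and 2 converge jointly to independent copies. Indeed, at a fixed level, also deleting observation 2 moves $\hat\theta^{(1)}_\tau$ by at most $2\Delta$, in a direction independent of $x_1$. So $W_1(\tau)$ changes by $o_P(1)$, and the same holds with the indices exchanged. Given the other $n-2$ observations, the two modified processes are independent, and their conditional laws have a nonrandom limit by Theorem 1(a). This identifies the finite-dimensional limits, and joint tightness follows from marginal tightness.

Computing first and second moments now gives, for every bounded continuous $f$,
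$$\frac1n\sum_{i\in I_n}f(\varepsilon_i,W_i)\to E[1_{\mathcal E}f(\varepsilon,W)]\quad\text{in probability}.\tag{23}$$
The choice $f=1$ completes the proof. ∎

### A.7 Proof of Theorem 3

Let $\bar U$ be the element of least variance in the closed affine hull of $\{U_\tau:\tau\in T\}$ in $L^2$. Then $E\bar U^2=\bar r^2$. The process $U-\bar U$ is orthogonal to $\bar U$, and hence independent of $(\varepsilon,\bar U)$. Put $\bar W=\varepsilon+\bar U$.

*(a)* Choose affine combinations $\sum_kw_kU_{\tau_k}$ converging to $\bar U$. By (5), the combinations $\sum_kw_k\psi_{\tau_k}(W_{\tau_k})$ converge in $L^2$ to some $\bar\psi$ with $E\bar\psi^2=\kappa\bar r^2$.

On $\mathcal E$ no term is clipped. Since $P(\mathcal E)>0$, there is a constant $c_0$ such that
$$\bar\psi=\bar W-c_0\quad\text{almost surely on }\mathcal E.\tag{24}$$
If $\bar r=0$, this would give $\varepsilon=c_0$ on $\mathcal E$, contrary to the continuity of $F$. So $\bar r>0$.

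Let $\bar f$ be the density of $\bar W$, and put $\phi=-\bar f'/\bar f$. By Tweedie's formula,
$$\bar\varepsilon(t):=E[\varepsilon\mid\bar W=t]=t-\bar r^2\phi(t).$$
This function is strictly increasing, since its derivative is $\operatorname{Var}(\varepsilon\mid\bar W=t)/\bar r^2$.

Conditioning on $U-\bar U$ and integrating by parts gives $E[\psi_\tau(W_\tau)\phi(\bar W)]=\kappa$ for each $\tau\in T$. Hence $E[\bar\psi\,\phi(\bar W)]=\kappa$. As in Bean et al. (2013), Cauchy–Schwarz yields $\bar r^2\mathcal I(\bar r)\ge\kappa$.

Equality would force $\bar\psi=\bar r^2\phi(\bar W)$. By (24), we would then have $\bar\varepsilon(\bar W)=c_0$ on $\mathcal E$. This is impossible, because $\bar\varepsilon(\bar W)$ has no atoms. So the inequality is strict, and continuity of $\mathcal I$ gives $r_*<\bar r$.

*(b)* On $\mathcal E$ we have $|\varepsilon|\le C+|U_{1/2}|$, so $\varepsilon1_{\mathcal E}$ is square integrable. The event $\mathcal E$ is determined by $\bar W$ and $U-\bar U$. Therefore
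$$\operatorname{Cov}(\tanh\bar W,\ \varepsilon\mid\mathcal E)=\operatorname{Cov}(\tanh\bar W,\ \bar\varepsilon(\bar W)\mid\mathcal E)>0,$$
since both functions of $\bar W$ are strictly increasing. Approximate $\bar U$ by one finite affine combination, with weights $v_k$. We obtain a bounded continuous function
$$\varphi(W)=\tanh\Big\{\sum_kv_k(W_{\tau_k}+\mu_{\tau_k})\Big\}\quad\text{with}\quad c_*:=P(\mathcal E)\operatorname{Cov}(\varphi(W),\varepsilon\mid\mathcal E)>0.$$

The leave-one-out residuals $W_i$ are observable. For $i\in I_n$, let $q_i$ be $\varphi(W_i)$ minus its average over $I_n$. Put $q_i=0$ for the other indices. Define
$$\hat D=\frac{c_*}{4n}\,\Sigma^{-1}\sum_iq_ix_i.$$

Return to $\beta=0$ and $\Sigma=I$. Since $\|q\|^2\le n$, we have $\|\hat D\|^2\le c_*^2/4$ w.o.p. For every $b\in\mathcal A_n$, the quantity $\varepsilon_i-x_i^Tb$ is constant on $I_n$. Also $\sum_iq_i=0$. Hence
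$$\hat D^Tb=\frac{c_*}{4n}\sum_iq_i\varepsilon_i,$$
which does not depend on $b$.

This expression converges in probability to $c_*^2/4$, by (23) and truncation of the errors. The truncation is justified by
$$\frac1n\sum_{i\in I_n}\varepsilon_i^2\le\frac1n\sum_i(z_i^T\hat\theta_{1/2})^2=O_P(1).$$
Thus, uniformly over $b\in\mathcal A_n$,
$$\|b-\hat D\|^2\le\|b\|^2-c_*^2/4+o_P(1).\tag{25}$$
Take $\delta=c_*^2/8$.

*(c)* The vector $v=\hat\beta_{WQR}-\hat D-\hat\beta_{LS}$ is unchanged when an affine function of the covariates is added to the responses. It is therefore a function of $X$ and the LS residuals.

Given these, $\hat\beta_{LS}$ is centered normal, with a covariance matrix of norm $O_P(1/n)$. Its component along $v$ is thus $o_P(1)$. Consequently
$$\|\hat\beta_{WQR}-\hat D\|^2=\|\hat\beta_{LS}+v\|^2\ge\|\hat\beta_{LS}\|^2-o_P(1)=\frac{\sigma_\varepsilon^2\kappa}{1-\kappa}-o_P(1).$$
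Combining this with (25) proves (c). ∎

### A.8 Proof of Theorem 4

Let $\eta\le1/2$ and $B_i=\operatorname{sign}(\varepsilon_i)$.

*The composite estimate has error $O(\eta)$.* Put $v_i(\theta)=B_iz_i^T\theta$. The vectors $B_ix_i$ are standard normal and independent of the signs.

For $\mu^2+r^2=1$, the variable $Q=\mu B+rZ$ is symmetric, so $EQ_-^2=1/2$. Apply Gordon's comparison to
$$\min_{\|u\|=r}\sum_iv_i(\theta)_-=\min_{\|u\|=r}\ \max_{s\in[0,1]^n}\Big\{-\sum_is_iv_i(\theta)\Big\}.$$
In the auxiliary problem, take $s_i=\min\{(Q_i)_-,A\}/A$, where the $Q_i$ are the corresponding copies of $Q$. This gives the lower bound
$$\frac nA\Big\{E[Q_-\min(Q_-,A)]-\sqrt{\kappa/2}-o_P(1)\Big\}.$$
Since $\kappa<1/2$, this is at least $cn$ w.o.p. for a large constant $A$, uniformly in $\mu$. A net extends the bound to all unit vectors $\theta$.

Also $\sum_iv_i(\theta)^2\le Cn\|\theta\|^2$. By Cauchy–Schwarz, there are constants $c_1>0$ and $\tau\in(0,1/2)$ such that, w.o.p., every $\theta$ has at least $2\tau n$ indices with $v_i(\theta)\le-c_1\|\theta\|$.

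Use this $\tau$ in (6). Write the two intercepts as $\mu-a$ and $\mu+a$, and put $e_i=\varepsilon_i-z_i^T\theta$. After division by $\tau$, the objective is
$$2na+\tau^{-1}\sum_i\{(e_i+a)_-+(e_i-a)_+\}\ \ge\ 2na+\tau^{-1}\sum_i\{1-\eta-v_i(\theta)-a\}_+.$$
The right side is at least $2n(1-\eta+c_1\|\theta\|)$. At $\theta=0$ and $a=1+\eta$, the objective equals $2n(1+\eta)$. Hence $\|\hat\beta_{CQR}\|\le2\eta/c_1$.

*The values $r_\tau$ stay away from zero as $\eta\to0$.* Suppose that $\eta\to0$ and $r\to0$ along a sequence of solutions of (4). By symmetry we may assume $\mu\le0$. Put $\chi=\psi(W)/r$, and let $t$ be its upper clipped value.

Given $B=1$, we have $W\ge1/2$ with probability tending to one. Since $E\chi^2=\kappa$, the value $t$ stays bounded, and $P(\chi=t\mid B=1)\to1$. Also $\chi\le t$ always, and $E[\chi Z]=\kappa$. Therefore
$$1-\kappa=E(Z-\chi)^2\ge\tfrac12(1+t^2)+\tfrac12E(Z-t)_+^2-o(1)\ge\frac34-\frac1{4\pi}-o(1).$$
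The last step uses the tangent bound $E(Z-t)_+^2\ge\frac12-2t/\sqrt{2\pi}$. Since $\frac34-\frac1{4\pi}>\frac23$, this contradicts $\kappa>1/3$.

*Every average has error bounded away from zero.* The a priori bounds in Section A.2 used the continuity of $F$ only to bound $r$ from below. They now hold uniformly in $\tau\in[0,1]$ and small $\eta$. The uniqueness argument applies to the two-point law $F_0$ as well. Hence $(r_\tau,\mu_\tau,\lambda_\tau)$ converges uniformly in $\tau$ as $\eta\to0$.

The constants in (9) and (10), and therefore in Lemma 2(iii), are also uniform in small $\eta$. Letting $n\to\infty$ in that lemma gives $E(U_\tau-U_\sigma)^2\le C|\tau-\sigma|^{1/2}$. So the Gaussian processes $U$ are tight in $C[0,1]$ as $\eta\to0$, and every subsequential limit is Gaussian and satisfies (5) for $F_0$.

The proof of (22) applies to any such limit, with $e=1$ and with $e=-1$. By the portmanteau theorem for open sets, there is $c_2>0$ such that, for all small $\eta$,
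$$P(\mathcal E,\ B=1)\ge2c_2,\qquad P(\mathcal E,\ B=-1)\ge2c_2.$$
By (23), with probability tending to one, $I_n$ contains at least $c_2n$ indices of each sign.

For every $b\in\mathcal A_n$ there is a number $\mu$ such that $x_i^Tb=\varepsilon_i-\mu$ on $I_n$. For one of the two signs, all these values have absolute value at least $1/2$. Hence
$$4n\|b\|^2\ge\|Xb\|^2\ge c_2n/4.$$
So $\inf_{b\in\mathcal A_n}\|b\|^2\ge c_2/16$. Together with the bound on $\hat\beta_{CQR}$, this proves the theorem. ∎
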